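# The Value of Switching Back in Quickest Detection over ON–OFF Processes with Heavy-Tailed Idle Times

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the quickest detection of an idle period in infinitely many independent, identically distributed, stationary ON–OFF processes, one of which can be sampled at a time. We ask whether a user who never runs out of new processes gains by returning to old ones. We assume that the idle times have a power-law mass function with tail index $\alpha>1$, that the busy times have a finite mean and a hazard rate bounded away from one, and that the likelihood ratio of idle to busy has a finite essential supremum $L>1$. For $1<\alpha<2$, as the error probability $\zeta$ tends to zero, the minimum expected delay with switching back is asymptotic to $(\alpha-1)/((L-1)\zeta)$. Sampling all processes at all times does no better. Without switching back, the delay is asymptotically larger by exactly the factor $1/(2-\alpha)$. The factor is of order $\log(1/\zeta)$ at $\alpha=2$ and is bounded for $\alpha>2$. For Gaussian signals in Gaussian noise, we also show that the policy with a fixed posterior switching threshold and detection threshold $1-\zeta$ is not asymptotically optimal, even among policies that never return.**

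***Index Terms*—Cognitive radio, heavy-tail distribution, ON–OFF process, quickest detection, search with recall, spectrum sensing.**

## I. INTRODUCTION

### A. Quickest Detection in Multiple ON–OFF Processes

Zhao and Ye [1] introduced the following problem. Several processes alternate between busy and idle periods. A user takes one noisy sample per slot from a process of its choice. It must point to an idle process as early as possible, with error probability at most $\zeta$.

Two regimes are studied in [1]. With finitely many processes, the user may switch back to a process seen earlier. With infinitely many, it is assumed to move to a new process at every switch. For geometric busy and idle times with nonnegatively correlated states, the best policy of the second kind compares the posterior probability of being idle with two thresholds. Its asymptotic optimality as $\zeta\to0$ under other distributions is left open.

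### B. Switching Back When New Processes Never Run Out

Does the assumption that the user never returns cost anything? When the states do not change over time, it does not [3]. One might expect changing states to make returning even less attractive, since old samples go stale.

Heavy-tailed idle times work in the opposite direction. The main risk in a highly reliable declaration is that the idle period has ended within the last few slots. This risk is small only if the period is old. A user who never returns must watch a period grow old, and loses its investment whenever the period ends too soon. A user who may return can record many processes, let them age unobserved, and look for a survivor afterwards.

### C. Main Results

All results are for $\zeta\to0$ under assumptions A1–A3 of Section II: power-law idle times with tail index $\alpha>1$, busy times with finite mean and hazard rate bounded away from one, and a likelihood ratio with finite essential supremum $L>1$. Put
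$$n=\frac{\alpha-1}{(L-1)\zeta}.\tag{1}$$
The minimum expected delays are as follows.

| | $1<\alpha<2$ | $\alpha=2$ | $\alpha>2$ |
|---|---|---|---|
| Never returning | $\sim n/(2-\alpha)$ | $\sim n\ln n$ | $\Theta(n^{\alpha-1})$ |
| Switching back | $\sim n$ | $\Theta(n)$ | $\Theta(n^{\alpha-1})$ |

For $\alpha<2$, a user who samples all of the infinitely many processes in every slot also needs time $\sim n$. Thus one sensor with memory is, to first order, as fast as infinitely many sensors. The leading constants do not involve the busy-time distribution, and they involve the observation model only through $L$.

When $\alpha<2$ and the busy times have a lighter tail than the idle times, the traffic is long-range dependent with Hurst parameter $H=(3-\alpha)/2$ [7]. Switching back then multiplies the delay asymptotically by $2H-1$.

We also answer the question left open in [1], for the Gaussian observation model used there and the detection threshold $1-\zeta$. Under A1 and A2, no fixed switching threshold is asymptotically optimal, even among policies that never return. The loss is at least a constant factor for $\alpha<2$ and at least a power of $1/\zeta$ for $\alpha\ge2$.

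### D. Other Related Work

Lai, Poor, Xin, and Georgiadis [2] solved the search problem for sequences with fixed states under a no-return restriction. The closest work to ours is by Katehakis, Ross, and Zhao [3], who proved that in that model the restriction is without loss from a fresh start. Our results show that this conclusion can fail by an unbounded factor when the states alternate.

Heavy-tailed idle times have been reported in spectrum measurements and used for channel selection [4]. Opportunity tracking in self-similar traffic was studied through a hierarchical Markov model in [5]. General asymptotic Bayesian theory for a single, permanent change is developed in [6]. These works do not address the delay–reliability tradeoff considered here.

Our proofs use several known devices: one-sided tests that may never stop [8], the CUSUM statistic [9], screening in stages [10], and tail asymptotics of random sums [11]. A floor on the likelihood ratio was recently used for lower bounds in the classic minimax change detection problem [12].

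## II. PROBLEM STATEMENT

The processes are independent copies of a stationary alternating renewal process $Z_t$, where $0$ means busy and $1$ means idle. The busy and idle times $B,I\ge1$ have means $m_B,m_I$, and $\lambda_0=m_I/(m_B+m_I)$. Given the states, samples are independent, with density $f_0$ in busy slots and $f_1$ in idle slots. We assume throughout:

- **A1.** $g(k)=\Pr[I=k]\sim c_Ik^{-\alpha-1}$ for some $c_I>0$ and $\alpha>1$.
- **A2.** $m_B<\infty$, and $\Pr[B>k]\ge b_0\Pr[B\ge k]$ for some $b_0>0$ and all $k$.
- **A3.** $1<L=\operatorname{ess\,sup}f_1/f_0<\infty$.

The discrete Pareto distribution of [1] satisfies A1 and A2, and a nondegenerate geometric distribution satisfies A2. The *Gaussian model* of [1] has $f_i=\mathcal N(0,\sigma_i^2)$ with $\sigma_0>\sigma_1$. It satisfies A3 with $L=\sigma_0/\sigma_1$.

In each slot the user samples one process. After the sample of some slot $T\ge1$, it declares that a process of its choice is idle in that slot. The declaration must be wrong with probability at most $\zeta$. Randomization is allowed. We compare three infima of $\mathbb E T$:

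- $D_{\rm rec}$, over all such policies;
- $D_{\rm new}$, over policies that never sample or declare a process they have left, and declare only the process just sampled;
- $D_{\rm full}$, when every process is sampled in every slot.

Clearly $D_{\rm full}\le D_{\rm rec}\le D_{\rm new}$.

Write $\beta=\alpha-1$, $\ell=1/L$, and $c=\beta\ell/(1-\ell)$, so that $n=c/\zeta$. Let $G(x)=\Pr[I\ge x]$, and let $\nu\ge1$ be the first busy slot of a process. By stationarity,
$$r(t)=\Pr[\nu=t]=\frac{G(t-1)}{m_B+m_I}\quad(t\ge2).$$
Hence $R(t)=\Pr[\nu>t]$ is asymptotic to a positive multiple of $t^{-\beta}$, and $r(t)\sim\beta R(t)/t$.

Let $p_t$ be the posterior probability that a given process is busy in slot $t$. By independence, it depends only on that process's samples and their times. Any policy that declares only when $p_t\le\zeta$ meets the constraint.

We write $Q$ for the law under which all samples are i.i.d. with density $f_1$. The letter $C$ denotes positive constants independent of $\zeta$.

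## III. RELIABILITY IN A SINGLE PROCESS

### A. A Lower Bound on the Posterior

By A3, $f_0=\ell f_1+(1-\ell)f_*$ for a density $f_*$. We may therefore *flag* each busy slot independently with probability $1-\ell$, and draw samples from $f_*$ in flagged slots and from $f_1$ in all others. The samples are then functions of the flags and of independent noise.

Let $F\ge1$ be the first flagged slot and $S(t)=\Pr[F>t]$. Let $U_t\le t$ be the length of the run of unflagged slots in $[1,t]$ that ends at $t$.

*Lemma 1:*

1. $S(t)\sim R(t)$.
2. Given any history that ends in a busy slot, the next $j$ slots are all unflagged with probability at most $Cj^{-\alpha}$.
3. For every $\varepsilon>0$ there is a $j_0$ such that, for all $t$,
$$\Pr[Z_t=0\mid\text{flags in }[1,t]]\ge\frac{(1-\varepsilon)c}{U_t+j_0}.\tag{2}$$

*Proof:* See Appendix A. ∎

Revealing the flags shows that, under any policy, a declaration made at run length $U$ is wrong with conditional probability at least $(1-\varepsilon)c/(U+j_0)$. Also $p_t\ge(1-\varepsilon)c/(t+j_0)$. By stationarity, the clock may be started at the first sample of the process.

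Summing part 2 over the slots up to a stopping time $\tau$ gives
$$\Pr[\text{a flag in }[1,\tau]\text{ is followed by }j\text{ unflagged slots}]\le Cj^{-\alpha}\,\mathbb E\tau.\tag{3}$$

### B. A Rule for Leaving a Process

Fix a set $\mathcal A$ with $a=\int_{\mathcal A}f_1>0$ and $\int_{\mathcal A}f_0=\ell'a$, where $\ell'<1$. Put $\xi_t=a-\mathbf 1\{X_t\in\mathcal A\}$, where $X_t$ is the sample. Its mean is $0$ in idle slots and $d=a(1-\ell')$ in busy slots.

For $0<\varepsilon\le1/2$, let $\delta=\varepsilon d/(1+m_I)$. A *capped visit* with cap $u$ and level $h\ge1$ samples a process in consecutive slots. It ends at the first $t$ with $\sum_{j\le t}\xi_j\ge\delta t+h$, or after $u$ samples. The process *passes* if this boundary is never crossed.

*Lemma 2:* Under $Q$, the process passes with probability at least $1-e^{-8\delta h}$. Let $\tau$ be the length of the visit, and count $\nu$ from its first slot. For every event $\mathcal E$ determined before the visit,
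$$(1-\varepsilon)\,\mathbb E[\tau;\mathcal E]\le\mathbb E[\min(\nu,u);\mathcal E]+Ch\Pr[\mathcal E],$$
where $C=2(1+m_I)/d$.

*Proof:* See Appendix B. ∎

### C. Attaining the Bound With Two Looks

The next lemma shows that the bound (2) can be approached without watching the process continuously. A glance of constant length at the beginning and a long look at the end suffice.

*Lemma 3:* For every $0<\varepsilon\le1/2$ there is a $u_0$ such that the following holds for all sufficiently large $n$. Let $(1+\varepsilon)n\le t_0\le n/\varepsilon$. Suppose a process is sampled on a deterministic subset of $[1,\infty)$ that includes every slot in $[1,u_0]$ and in $[t_0-\varepsilon n,t_0+\varepsilon n]$. Then
$$Q\big(p_t\le\zeta\text{ for some }t\in[t_0,t_0+\varepsilon n]\big)\ge1-\varepsilon.$$

*Proof:* See Appendix C. ∎

## IV. QUICKEST DETECTION WITHOUT SWITCHING BACK

### A. The Optimal Delay

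*Theorem 1:* Under A1–A3, as $\zeta\to0$,
$$D_{\rm new}\sim\frac n{2-\alpha}\ \ (\alpha<2),\qquad D_{\rm new}\sim n\ln n\ \ (\alpha=2),$$
and $D_{\rm new}=\Theta(n^{\alpha-1})$ for $\alpha>2$.

*Proof:* See Appendix D. ∎

The upper bounds come from making capped visits of cap about $n$ to one new process after another, and declaring when $p_t\le\zeta$.

### B. Suboptimality of a Fixed Switching Threshold

Let $\lambda_t=1-p_t$ be the exact posterior probability that the current process is idle. The *threshold policy* moves to a new process when $\lambda_t<\eta_s$ and declares when $\lambda_t\ge1-\zeta$. Here $\eta_s\in(0,1)$ does not depend on $\zeta$. The choice in [1] is $\eta_s=\lambda_0$. Let $D_{\rm thr}$ be the expected delay of this policy.

*Lemma 4:* In the Gaussian model, under A1 and A2, there are $\delta_*\in(0,1)$ and $v_0$ such that, for all $v\ge v_0$,
$$Q\big(\lambda_t<\eta_s\text{ for some }t\in(v,4v]\mid X_1,\dots,X_v\big)\ge\delta_*.$$

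In other words, however long a process has been idle, the policy keeps discarding it by mistake.

*Theorem 2:* In the Gaussian model, under A1 and A2, for every $\eta_s\in(0,1)$ there is a $\chi>0$ such that, for all small $\zeta$,
$$\frac{D_{\rm thr}}{D_{\rm new}}\ge\begin{cases}1+\chi,&\alpha<2,\\ \zeta^{-\chi},&\alpha\ge2.\end{cases}$$

*Proof of Lemma 4 and Theorem 2:* See Appendix E. ∎

## V. QUICKEST DETECTION WITH SWITCHING BACK

For $\alpha<2$ we use a policy that works in rounds of length about $n$.

1. Take a constant number of samples from each of $\Theta(n^{\alpha-1})$ new processes. This takes time $o(n)$.
2. Wait until slightly after slot $n$.
3. Make a capped visit to each of these processes, with a cap that is a small fraction of $n$. Declare as soon as a posterior $p_t$ is at most $\zeta$.

No process is visited more than twice. The samples of step 1 serve only to certify the age of the idle period found in step 3.

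*Theorem 3:* Under A1–A3, as $\zeta\to0$,
$$D_{\rm rec}\sim D_{\rm full}\sim n\qquad(\alpha<2).$$
Moreover, $D_{\rm rec}=\Theta(n)$ for $\alpha=2$, and $D_{\rm rec}=\Theta(n^{\alpha-1})$ for $\alpha>2$.

*Proof:* See Appendix F. ∎

Combining Theorems 1 and 3 gives the value of switching back.

*Corollary 1:* Under A1–A3, as $\zeta\to0$, the ratio $D_{\rm new}/D_{\rm rec}$ tends to $1/(2-\alpha)$ for $\alpha<2$. It is $\Theta(\ln(1/\zeta))$ for $\alpha=2$ and is bounded for $\alpha>2$.

## VI. EXTENSIONS AND DISCUSSIONS

### A. Geometric Idle Times

Suppose A1 is replaced by geometric idle times with parameter $p_I$. Given any past, the next slot is busy with probability at least $\min(p_I,b_0)$. One sample can reduce this probability by at most the factor $\ell$. Hence no policy meets a constraint $\zeta<\ell\min(p_I,b_0)$. Under A2 and A3, the limit $\zeta\to0$ therefore requires a departure from geometric idle times.

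### B. Finitely Many Processes

By (2), for small $\zeta$ every policy that meets the constraint satisfies
$$\Pr[U_T>n/4\text{ in the declared process}]\ge1/2.\tag{4}$$
With $N$ processes, (3) and (4) give
$$1/2\le N\,S(\lfloor n/4\rfloor)+CNn^{-\alpha}\,\mathbb ET,$$
even under full sensing. For fixed $N$ the delay is thus at least of order $\zeta^{-\alpha}$. For $\alpha<2$, a delay of order $n$ requires $N$ to be at least of order $n^{\alpha-1}$, which is the number used in one round of Section V.

## VII. CONCLUSION

Under A1–A3, switching back has a quantifiable value even when new processes never run out. In the high-reliability limit with $1<\alpha<2$, it divides the delay by $1/(2-\alpha)$ and closes the gap to full sensing. We have not determined the leading constant of $D_{\rm rec}$ for $\alpha\ge2$ or of $D_{\rm new}$ for $\alpha>2$. Unbounded likelihood ratios are not covered.

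## APPENDIX A: PROOF OF LEMMA 1

We use the following fact [11, Ch. 3]. If $I_1,I_2,\dots$ are i.i.d. with a regularly varying tail, and $J$ is an independent positive integer with an exponential moment, then
$$\Pr[I_1+\dots+I_J>k]\sim\mathbb EJ\cdot\Pr[I_1>k].$$

Let $\Gamma$ count the busy slots up to and including the next flag, so that $\Pr[\Gamma>k]=\ell^k$. From any busy slot, the wait for the next flag is at most $\Gamma+I_1+\dots+I_\Gamma$. This proves part 2. It also gives
$$R(t)\le S(t)\le R(\lfloor(1-\varepsilon)t\rfloor)+C(\varepsilon t)^{-\alpha},$$
which proves part 1.

For part 3, note that an unflagged slot and a flagged slot are related by
$$\Pr[Z_t=0\mid F>t]=\frac{\ell}{1-\ell}\,\frac{\Pr[F=t]}{\Pr[F>t]}.\tag{5}$$

*No flag in $[1,t]$.* On $\{\nu\ge2\}$ a busy period starts at $\nu$, so the law of $F-\nu$ does not depend on $\nu$. Restricting to $F-\nu\le M$ and then letting $M\to\infty$ gives $\Pr[F=t]\ge(1-o(1))r(t)$. Hence (5) is at least $(1-o(1))c/t$. It is also positive for every $t$, so (2) holds with $j_0$ large.

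*A process that starts an idle period in slot 1.* Its first flag is at $F'=\Gamma+I_1+\dots+I_{\Gamma'}$, where $1\le\Gamma'\le\Gamma$ and $(\Gamma,\Gamma')$ is independent of the idle times. Splitting on $\Gamma\le\sqrt k$ gives
$$\Pr[F'>k]\le(\mathbb E\Gamma'+o(1))G(k).$$
Restricting to $\Gamma\le M$ with exactly one idle time above $M$, and letting $M\to\infty$, gives
$$\Pr[F'=k]\ge(\mathbb E\Gamma'-o(1))g(k).$$
Now $g(k)/G(k)\sim\alpha/k$ and $\alpha>\beta$. So the analogue of (5) for $F'$ is at least $c/k$ for all $k\ge k_0$, for some $k_0$.

*Last flag at $v\le t$.* Reveal whether the busy period containing $v$ is followed by an idle period that starts at a slot $t-k+1$ with $k\ge k_0$, and if so reveal $k$.

- If it is, the conditional probability of $Z_t=0$ is at least $c/k\ge c/U_t$.
- Otherwise that busy period covers slot $\max(v,t-k_0+1)$. By A2, it continues unflagged through $t$ with probability at least $(b_0\ell)^{k_0}$. Conditioning on the absence of flags only increases this probability.

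Enlarging $j_0$ proves (2). ∎

## APPENDIX B: PROOF OF LEMMA 2

By Hoeffding's lemma, $\exp\{8\delta\sum_{j\le t}(\xi_j-\delta)\}$ is a $Q$-supermartingale. Thus, for any $\delta,h>0$,
$$Q\Big(\sup_t\sum_{j\le t}(\xi_j-\delta)\ge h\Big)\le e^{-8\delta h}.\tag{6}$$

Now work conditionally on $\mathcal E$, and let $b$ be the number of busy slots in the visit. The variables $\xi_t-d\mathbf 1\{Z_t=0\}$ are martingale differences, and $\sum_{j\le\tau}\xi_j\le\delta\tau+h+1$. Optional stopping gives
$$d\,\mathbb Eb\le\delta\,\mathbb E\tau+h+1.$$
Every idle slot of the visit after $\nu$ lies in an idle period that immediately follows a busy slot of the visit. The length of that period is independent of the history up to that busy slot. Hence
$$\mathbb E\tau\le\mathbb E\min(\nu,u)+(1+m_I)\mathbb Eb.$$
The two inequalities together prove the lemma. ∎

We record one further fact. Put $\delta_0=d/(2(1+m_I))$, and let $J$ be the interval spanned by $w$ successive busy slots. Condition on the first of these slots, on the history before it, and on the busy lengths. For all large $w$, with probability at least $1/2$,
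$$|J|\le\tfrac54(1+m_I)w\quad\text{and}\quad\sum_{j\in J}(\xi_j-\delta_0)\ge dw/4.\tag{7}$$
Indeed, $J$ contains fewer than $w$ idle periods, so the first bound follows from the law of large numbers. Given the states, $\sum_J\xi_j$ has mean $dw$ and variance at most $|J|$. The second bound then follows from Chebyshev's inequality.

## APPENDIX C: PROOF OF LEMMA 3

Fix a small $\theta>0$, to be specified at the end. Take $\mathcal A=\{f_0\le\ell''f_1\}$ with $\ell''>\ell$ so close to $\ell$ that
$$\frac{\ell'}{1-\ell'}\le\Big(1+\frac\theta4\Big)\frac{\ell}{1-\ell}.$$
By the definition of $L$, $a>0$. Choose $\kappa>0$ with $1+3\kappa<\alpha(1-2\kappa)$, and put
$$w=\lceil(\ln n)^{1+\kappa}\rceil,\quad K=\lceil(\ln n)^{1-\kappa}\rceil,\quad i=\lceil(\ln n)^\kappa\rceil.$$
Let $s=\lceil t_0-\varepsilon n\rceil$ and $t\in[t_0,t_0+\varepsilon n]$. All estimates below are uniform in $t_0$, $t$, and the sampling set.

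**Step 1: an event on which the process looks idle.** Let $E_t=E^0\cap E^1_t\cap C_t$, where:

- $E^0$ is the event $\sum_{j\le u_0}\xi_j\le d(1-\lambda_0)u_0/2$;
- $E^1_t$ is the event that no interval $J\subset[s,t-K]$ has $\sum_J(\xi_j-\delta_0)\ge dw/4$;
- $C_t$ is the event that $X_j\in\mathcal A$ for all $j\in(t-K,t]$.

By the law of large numbers, $Q(E^0)\to1$ and $\Pr[E^0]\to0$ as $u_0\to\infty$. By (6) and a union bound over $O(n)$ starting points, $Q(E^1_t)\to1$. Thus, for $u_0$ and then $n$ large,
$$Q(E_t)\ge(1-\theta)a^K,\qquad Q(C_t)=a^K.\tag{8}$$

**Step 2: the event rarely occurs in a busy slot.** We show that, for $u_0$ and then $n$ large,
$$\Pr[Z_t=0,E_t]\le(1+\theta)\,a^K\,cR(t)/t.\tag{9}$$

Let $\nu_1<\nu_2<\cdots$ be the busy slots from $s$ on. Let $N_b$ count those in $(\nu_b-K,\nu_b]$. Divide the $\nu_b$ into consecutive groups of size $w$. Let $H_b$ be the event that the second inequality of (7) fails for every complete group among the first $b-K$ busy slots.

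Different groups involve different samples and idle periods. By (7), $H_b$ has probability at most $2^{2-b/w}$, given $\nu_1$ and the history before it. If $\nu_b=t$, then $E^1_t$ implies $H_b$. Given the states, $C_t$ then has probability $a^K(\ell')^{N_b}$. Therefore
$$a^{-K}\Pr[Z_t=0,E_t]\le\sum_{b\ge1}\mathbb E\big[(\ell')^{N_b};\,\nu_b=t,\,E^0,\,H_b\big].\tag{10}$$

Put $b_1=wi$ and $b_2=w\lceil\ln^2n\rceil$. We split (10) into three parts.

*(a) Terms with $b>b_2$.* Their total is $O(w2^{-\ln^2n})=o(n^{-\alpha})$.

*(b) Terms with $b\le b_2$ and $\nu_b-\nu_1>n/\ln n$.* One of fewer than $b$ idle periods must have length at least $n/(2b_2\ln n)$. Given everything else, $\nu_b=t$ prescribes that length exactly. By A1, the total is
$$O\big(b_2^2\,(b_2\ln n/n)^{\alpha+1}\big)=o(n^{-\alpha}).$$

*(c) The remaining terms.* Here $\nu_1>s$, so a busy period starts at $\nu_1$ and the process renews. The total is at most $\rho\Sigma$, where
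$$\rho=\max_{t-n/\ln n\le v\le t}\Pr[E^0,\nu_1=v],\qquad \Sigma=\sum_{b\ge1}\mathbb E'\big[(\ell')^{N_b};H_b\big],$$
and $\mathbb E'$ refers to a process that starts with a busy period.

In $\Sigma$, the terms with $b>b_1$ add up to $O(w2^{-i})=o(1)$. For $b\le b_1$, we have $N_b\ge\min(b,i)$ unless one of the preceding $i$ gaps between busy slots exceeds $K/i$. Hence
$$\Sigma\le\frac{\ell'}{1-\ell'}+b_1(\ell')^i+b_1\,i\,G(K/i-1)+o(1)=\frac{\ell'}{1-\ell'}+o(1),$$
by the choice of $\kappa$.

To bound $\rho$, consider the idle period that ends at $v-1$. It covers slot 1 with probability $r(v)\sim r(t)$. Otherwise it starts at some $j\in[2,s]$ and has length exactly $v-j\ge\varepsilon n/2$. Starting points $j\le u_0$ contribute $O(u_0n^{-\alpha-1})$. For $j>u_0$ the length is independent of $E^0$, so these starting points contribute at most $C\Pr[E^0]n^{-\alpha}$. This $C$ does not depend on $u_0$.

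Since $r(t)=\Theta(n^{-\alpha})$, we obtain $\rho\le(1+C\Pr[E^0]+o(1))r(t)$. Taking $u_0$ large and using $r(t)\sim\beta R(t)/t$ proves (9).

**Step 3: passing to the posterior.** On $\{\nu>t\}$ the samples have law $Q$. Hence (9) gives
$$\mathbb E_Q[p_t;E_t]\le\frac{\Pr[Z_t=0,E_t]}{R(t)}\le(1+\theta)a^K\frac ct.$$
By Lemma 1, $p_t\ge(1-\theta)c/t$ for large $n$. Together with (8), this yields
$$\mathbb E_Q\big[p_t-(1-\theta)c/t;\,E_t\big]\le3\theta a^Kc/t.$$
Since $\zeta\ge(1+\varepsilon)c/t$, Markov's inequality and (8) give
$$Q(p_t>\zeta,\,C_t)\le4\theta a^K/\varepsilon.$$

Take $\lceil Ma^{-K}\rceil$ values of $t$, spaced $K$ apart. They fit in $[t_0,t_0+\varepsilon n]$ because $Ka^{-K}=n^{o(1)}$. The corresponding events $C_t$ are independent under $Q$. So $p_t>\zeta$ at all of these times with probability at most
$$e^{-M}+4(M+1)\theta/\varepsilon.$$
Choosing $M$ large and then $\theta$ small makes this at most $\varepsilon$. ∎

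## APPENDIX D: PROOF OF THEOREM 1

Let $\psi=n/(2-\alpha)$ if $\alpha<2$, and $\psi=n\ln n$ if $\alpha=2$. Let $M(k)=\sum_{j=0}^{k-1}S(j)$. By Lemma 1, $M(k)/S(k)$ is asymptotic to $k/(2-\alpha)$ or to $k\ln k$, respectively.

**Upper bound.** Make capped visits to new processes with cap $u=\lceil(1+2\varepsilon)n\rceil$ and a level satisfying $e^{-8\delta h}\le\varepsilon$. Declare as soon as $p_t\le\zeta$.

Apply Lemma 2, and Lemma 3 with $t_0=(1+\varepsilon)n$, on the event $\{\nu>u\}$. Each visit ends in a declaration with probability at least $(1-2\varepsilon)R(u)$. Wald's identity and Lemma 2 give
$$D_{\rm new}\le\frac{\sum_{j<u}R(j)+Ch}{(1-\varepsilon)(1-2\varepsilon)R(u)}.$$
For $\alpha\le2$ this is $(1+O(\varepsilon)+o(1))\psi$. For $\alpha>2$ it is $O(n^\beta)$.

**Lower bound.** For $\alpha>2$ the bound follows from Theorem 3, whose lower bounds are proved independently in Appendix F. Let $\alpha\le2$ and $\varepsilon\le1/4$.

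Given the past, each visit of an arbitrary no-return policy is a stopping time $\tau$ on a new stationary process. We claim that, for large $n$,
$$(1+\varepsilon)\mathbb E\tau+\frac\psi\zeta\Pr[\text{wrong declaration}]\ge2(1-2\varepsilon)\psi\Pr[\text{declaration}].\tag{11}$$
We consider three disjoint kinds of declaration.

*Declarations with $U_\tau\le n/3$.* By (2), their contribution to the second term of (11) is at least $2\psi$ times their probability.

*Declarations with $U_\tau>n/3$ that follow a flag.* By (3), their probability is at most $Cn^{-\alpha}\mathbb E\tau$. Since $\psi n^{-\alpha}\to0$, the term $\varepsilon\mathbb E\tau$ is at least $2\psi$ times their probability.

*Declarations at a time $k>n/3$ before the first flag.* Let $w_k$ be the $Q$-probability of declaring at time $k$. These declarations have probability $\sum_{k>n/3}w_kS(k)$, and
$$\mathbb E\tau\ge\sum_{j\ge0}S(j)\,Q(\tau>j)\ge\sum_kw_kM(k).$$
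For $k>n/3$ we have $M(k)/S(k)\ge(1-\varepsilon)\psi k/n$. By (2), the term $\mathbb E\tau$ and the errors of these declarations together contribute at least
$$\sum_{k>n/3}w_kS(k)\,(1-2\varepsilon)\psi\Big(\frac kn+\frac nk\Big).$$
Since $k/n+n/k\ge2$, this proves (11).

Summing (11) over the visits of a policy with $\mathbb ET<\infty$ gives
$$(1+\varepsilon)\mathbb ET+\psi\ge2(1-2\varepsilon)\psi.$$
Letting $\varepsilon\to0$ completes the proof. ∎

## APPENDIX E: PROOFS OF LEMMA 4 AND THEOREM 2

**Proof of Lemma 4.** All probabilities below are conditional on $X_1,\dots,X_v$. Put $Y_t=f_0(X_t)/f_1(X_t)$. The likelihood ratio of the first $t$ samples with respect to $Q$ is
$$\Lambda_t=\mathbb E_Z\prod_{j\le t:\,Z_j=0}Y_j,$$
where $\mathbb E_Z$ averages over the states only. Let $\tau_2$ be the first $t>v$ with $\Lambda_t\ge2\Lambda_v$.

*Step 1: the likelihood ratio doubles with probability bounded below.* By (2), each slot $t$ is flagged with conditional probability at least $(1-\ell)c/(2(t+j_0))$, given the earlier flags. So $(v,2v]$ contains a busy slot with probability at least some $\delta_1>0$.

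Let $w=\lceil\sqrt v\rceil$, and let $\mathcal G$ be the event that some interval $J\subset(v,3v]$ has $\sum_J(\xi_j-\delta_0)\ge dw/4$. By (7), $\Pr[\mathcal G]\ge\delta_1/2$ for large $v$. By (6), $Q(\mathcal G)\to0$. Since $\Pr[\mathcal G,\tau_2>3v]\le2Q(\mathcal G)$, we get
$$\Pr[\tau_2\le3v]\ge\delta_1/4.$$

*Step 2: the same holds under $Q$.* We have $\Lambda_t=\Lambda_{t-1}(1-\pi+\pi Y_t)$, where $\pi>0$ is the predicted probability of a busy slot. On $\{\tau_2\ge t\}$, the event $\tau_2=t$ is $\{Y_t\ge y\}$ for some $y>1$ determined by the past. On that event, $\Lambda_t\le2\Lambda_vY_t/y$.

In the Gaussian model, $\{Y\ge y\}=\{|X|\ge x\}$ with $y=f_0(x)/f_1(x)$. Therefore
$$\frac{\mathbb E_Q[Y;Y\ge y]}{y\,Q(Y\ge y)}=\frac{\int_x^\infty f_0\big/f_0(x)}{\int_x^\infty f_1\big/f_1(x)}.$$
The right side is continuous in $x$ and tends to $\sigma_0^2/\sigma_1^2$, so it is bounded. Hence
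$$\Pr[\tau_2\le3v]=\mathbb E_Q[\Lambda_{\tau_2}/\Lambda_v;\,\tau_2\le3v]\le C\,Q(\tau_2\le3v).$$

*Step 3: doubling leads to a switch.* The paths with $Z_j=0$ contribute $p_j\Lambda_j$ to $\Lambda_j$. Decomposing by the last busy slot in $(v,t]$ gives
$$\Lambda_t\le\Lambda_v+p_t\Lambda_t+\sum_{v<j<t}p_j\Lambda_jG(t-j)\le\Lambda_v+(1+m_I)\max_{v<j\le t}p_j\Lambda_j.$$
At $t=\tau_2$ we have $\Lambda_v\le\Lambda_t/2$, and $\Lambda_j\le\Lambda_t$ for $v<j\le t$. So $p_j\ge\delta_2=1/(2+2m_I)$ for some $j\in(v,\tau_2]$.

At the first such $j$, A2 shows that the next slot is busy with predicted probability at least $b_0\delta_2$. Since $Y$ is unbounded under $Q$, the event $\lambda_{j+1}<\eta_s$ has conditional $Q$-probability bounded away from zero. Finally, $j+1\le4v$ when $\tau_2\le3v$. ∎

**Proof of Theorem 2.** Let $q(v)=Q(\lambda_t\ge\eta_s\text{ for all }t\le v)$. Lemma 4 gives $q(4v)\le(1-\delta_*)q(v)$ for $v\ge v_0$. Hence $q(v)=O(v^{-\chi'})$ for some $\chi'\in(0,1)$.

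Fix $\varepsilon\le1/4$ and put $k=\lfloor(1-2\varepsilon)n\rfloor$. Let $\tau$ be the length of one visit and $P_D$ its probability of ending in a declaration. Then $D_{\rm thr}=\mathbb E\tau/P_D$. By (2), for large $n$ no declaration occurs in the first $k$ slots, so
$$\mathbb E\tau\ge\sum_{j<k}S(j)q(j).$$

We bound $P_D$ in three parts.

- Declarations before the first flag have probability at most $S(k)q(k)$.
- Wrong declarations have probability at most $\zeta P_D$. By (2), declarations with $U_\tau\le\varepsilon n$ therefore have probability at most $2\varepsilon P_D$.
- By (3), the remaining declarations have probability at most $Cn^{-\alpha}\mathbb E\tau$.

Thus
$$\frac{1-2\varepsilon}{D_{\rm thr}}\le\frac{S(k)q(k)}{\sum_{j<k}S(j)q(j)}+Cn^{-\alpha}.\tag{12}$$

For $\alpha\ge2$, the right side is $O(n^{-\beta-\chi'})$, whereas $D_{\rm new}=O(n^\beta\ln n)$. This proves the claim.

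For $\alpha<2$, use $q(j)\ge q(k)$ for $j\le k$ and $q(j)\ge(1+\delta_*)q(k)$ for $j\le k/4$. The fraction on the right of (12) is at most
$$\frac{S(k)}{M(k)+\delta_*M(\lfloor k/4\rfloor)}\sim\frac{2-\alpha}{k\,(1+\delta_*4^{\alpha-2})}.$$
Letting $\varepsilon\to0$ gives $\liminf D_{\rm thr}/D_{\rm new}\ge1+\delta_*4^{\alpha-2}$. ∎

## APPENDIX F: PROOF OF THEOREM 3

**Lower bound under full sensing.** By (2), $U_T\le T$, and Jensen's inequality,
$$\zeta\ge\mathbb E\,\frac{(1-\varepsilon)c}{T+j_0}\ge\frac{(1-\varepsilon)c}{\mathbb ET+j_0}.$$
Hence $D_{\rm full}\ge(1-o(1))n$ for every $\alpha>1$.

**Lower bound for one sensor.** Call a pair (process, slot) a *probe* if it is sampled or declared. There are at most $T+1$ probes. Call a maximal unflagged run in $[1,\infty)$ *long* if its length exceeds $n/4$. By (4), with probability at least $1/2$ some probe is the first one to fall in a long run.

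Consider a probe of a process at slot $t$, whose previous probe was at $t'$. Whether this probe occurs is determined by that process's history up to $t'$ and by independent variables. It can be the first probe in a long run only if some flag at $v\in[t',t)$ is followed by at least $\max(t-v,n/4)$ unflagged slots. For the first probe of a process, we allow any $v\in[1,t)$, and also the event $F>n/4$. By Lemma 1, the conditional probability is at most
$$C\sum_{j\ge1}\max(j,n/4)^{-\alpha}+S(\lfloor n/4\rfloor)=O(n^{-\beta}).$$
Summing over probes gives $1/2\le Cn^{-\beta}(\mathbb ET+1)$. For $\alpha>2$, the matching upper bound follows from Appendix D.

In the two remaining constructions, independent rounds are repeated on new processes until some posterior is at most $\zeta$. Waiting slots are spent on a process that is never used. Capped visits use the parameter $1/2$ in Lemma 2. We analyze a round as if it continued after a declaration.

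**Upper bound for $\alpha<2$.** Fix $\varepsilon\le1/6$, a level with $e^{-8\delta h}\le\varepsilon$, and
$$m=\big\lceil\ln(1/\varepsilon)/R(\lceil2n\rceil)\big\rceil=O(n^\beta).$$
Let $\eta\le\varepsilon$ be chosen below, and let $u_0$ be given by Lemma 3 with parameter $\eta$.

Sample each of $m$ new processes $u_0$ times in succession. Since $\beta<1$, this ends before slot $\varepsilon n$ for large $n$. From slot $\lceil(1+2\varepsilon)n\rceil$ on, visit the processes in order, with cap $\lceil2\eta n\rceil+3$. End the round at slot $\lceil(1+3\varepsilon)n\rceil+1$.

The start of each visit depends only on the earlier processes. By stationarity and Lemma 2, the expected total length of all $m$ visits is at most $C\ln(1/\varepsilon)\,\eta^{1-\beta}n$ for large $n$, with $C$ independent of $\eta$. Choose $\eta$ so that this is at most $\varepsilon^2n$. The visits then fit in the round with probability at least $1-\varepsilon$.

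With probability at least $1-\varepsilon$, one of the $m$ processes is idle throughout $[1,2n]$. Condition on the first such process and on everything about the processes before it. Its sampling times are now fixed, and its samples up to slot $2n$ have law $Q$. If its visit starts within the round, then the midpoint of that visit lies between $(1+\eta)n$ and $2n$ slots after its first sample. By Lemmas 2 and 3, the process passes and its posterior reaches $\zeta$, except with probability $\varepsilon+\eta$.

A round therefore succeeds with probability at least $1-4\varepsilon$, and
$$D_{\rm rec}\le\frac{(1+3\varepsilon)n+2}{1-4\varepsilon}.$$
Letting $\varepsilon\to0$ proves $D_{\rm rec}\sim D_{\rm full}\sim n$.

**Upper bound for $\alpha=2$.** Choose $h$ with $\sum_{j\ge1}e^{-8\delta hj}\le1/8$. Let $u$ be a large constant, $m=\lceil n/u\rceil$, and $k=\lceil\log_2n\rceil$.

A round begins with $m$ new processes. In stage $j\le k$, visit each remaining process with cap $ju$ and level $jh$, and retain those that pass. Pause for $\lceil\sqrt n\rceil$ slots between stages and for $\lceil2n\rceil$ slots after stage $k$. In a final stage, visit each remaining process with cap $\lceil n\rceil+3$ and level $h$.

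The times at which a given process would be visited, if it passed every stage, depend only on the other processes. We condition on these times.

Let $\mathcal B$ be the event that the process has a busy slot between two successive visits. Count $\nu$ from the start of the second visit. Given the history through the first visit, summing over the last intervening busy slot yields
$$\Pr[\mathcal B,\nu>x]\le\sum_{l\ge x}G(l)\le C/x.$$
By Lemma 2, in stage $j\ge2$,
$$\Pr[\mathcal B,\text{ pass}]\le\frac{\mathbb E[\tau;\mathcal B]}{ju}\le\frac{C(\ln(ju)+jh)}{ju}\le\frac12,$$
for all $j$ once $u$ is large.

By stationarity, the process is idle throughout one of the pauses with probability at most $e_n=kR(\lceil\sqrt n\rceil)=O(n^{-1/2}\ln n)$. So it reaches stage $j\le k+1$ with probability at most $2^{2-j}+e_n$. Its expected sampling time in the first $k$ stages is thus at most $9u$ for large $n$. Splitting on $\mathcal B$, its expected time in the final stage is at most
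$$(2^{1-k}+e_n)\,C\ln n+(n+4)R(\lceil2n\rceil)\le C.$$

The expected length of a round is therefore at most $C_1n$ for large $n$, with $C_1$ independent of $u$. After enlarging $C_1$, the same bound holds if one process is replaced by a dummy that passes every visit. Cut the round off at slot $\lfloor2C_1n\rfloor$. Require also $u\ge u_0$, where $u_0$ comes from Lemma 3 with parameter $\min\{1/8,1/(2C_1)\}$.

Call a process *good* if it is idle up to the cutoff. Call it *successful* if, in addition, it passes every visit before the cutoff and its posterior reaches $\zeta$. Suppose a process is good. By Markov's inequality, the schedule with that process replaced by the dummy finishes in time with probability at least $1/2$. By Lemmas 2 and 3, the process is then successful with probability at least $1-\frac14-\frac18$. So a good process is successful with probability at least $1/4$.

The number of good processes is binomial, with a mean $\mu$ that tends to a positive finite limit. By the second-moment inequality, some process is successful with probability at least
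$$\frac{(\mu/4)^2}{\mu+\mu^2}.$$
This is bounded away from zero, so $D_{\rm rec}=O(n)$. ∎

## REFERENCES

[1] Q. Zhao and J. Ye, "Quickest detection in multiple ON–OFF processes," *IEEE Trans. Signal Process.*, vol. 58, no. 12, 2010.

[2] L. Lai, H. V. Poor, Y. Xin, and G. Georgiadis, "Quickest search over multiple sequences," *IEEE Trans. Inf. Theory*, vol. 57, no. 8, 2011.

[3] M. N. Katehakis, S. M. Ross, and T. Zhao, "Finding a population having the better distribution: Theory and sequential search," arXiv:2612.41060, 2026.

[4] S. Senthilmurugan, J. Ansari, P. Mähönen, T. G. Venkatesh, and M. Petrova, "Channel selection algorithm for cognitive radio networks with heavy-tailed idle times," arXiv:1607.04450, 2016.

[5] X. Xiao, K. Liu, and Q. Zhao, "Opportunistic spectrum access in self-similar primary traffic," *EURASIP J. Adv. Signal Process.*, Art. 762547, 2009.

[6] A. G. Tartakovsky and V. V. Veeravalli, "General asymptotic Bayesian theory of quickest change detection," *Theory Probab. Appl.*, vol. 49, no. 3, 2005.

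[7] M. S. Taqqu, W. Willinger, and R. Sherman, "Proof of a fundamental result in self-similar traffic modeling," *Comput. Commun. Rev.*, vol. 27, no. 2, 1997.

[8] H. Robbins, "Statistical methods related to the law of the iterated logarithm," *Ann. Math. Statist.*, vol. 41, 1970.

[9] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, 1954.

[10] M. L. Malloy and R. D. Nowak, "Sequential testing for sparse recovery," *IEEE Trans. Inf. Theory*, vol. 60, no. 12, 2014.

[11] S. Foss, D. Korshunov, and S. Zachary, *An Introduction to Heavy-Tailed and Subexponential Distributions*, 2nd ed. New York: Springer, 2013.

[12] A. Tajer, "Pollak's minimax quickest change detection: Non-asymptotic optimality," arXiv:2608.29491, 2026.
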